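\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.\ }}{\quad$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Prescribed sparse or diffuse reservoirs with long paths\\ are universal at every contractive gain}}
\author{Claude}
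\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The universality theorems for echo state networks (ESNs) construct a connectivity matrix for the filter that has to be approximated. This paper studies $\tanh$ networks in which that matrix is prescribed and never rescaled, the input weights and biases are Gaussian, and only a linear readout of norm $O(N^{-1/2})$ depends on the target. Uniform universality for fading memory filters with bounded inputs of all dimensions is related to one condition: the self-avoiding paths of each length must carry a non-vanishing weight per neuron. For sparse matrices (bounded norm, non-zero entries bounded away from zero) the condition is necessary and sufficient. For diffuse matrices, a deterministic class that almost surely contains the usual symmetric and orthogonal random ensembles, it is sufficient whenever the norms are bounded by a constant smaller than one, and it is then also necessary if the diagonal is negligible. For norms smaller than one, all these networks have the echo state and the fading memory properties.
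\end{abstract}

\section{The problem}

\paragraph{Main goal.}
Gonon and Ortega \cite{GO21} proved that ESNs with the echo state and the fading memory properties are universal. Their networks are built on a block-triangular nilpotent matrix, fitted to the target, that transports past inputs to a feedforward layer. We ask whether a connectivity matrix that is given in advance, with whatever feedback loops it has, can do the same.

\paragraph{Context and motivation.}
The premise of reservoir computing is that the recurrent weights are not trained \cite{Jaeger01}. They are drawn from a convenient ensemble, arranged in a simple pattern \cite{RT11}, or imposed by a physical device. The existence results in \cite{GrO18,GO21} do not address this situation. Randomized constructions were later given in \cite{GGO23,LY22}, but their connectivity matrices have a special form that incorporates a memory mechanism. Random weights are treated in \cite{HHD21} for the mean square approximation of functions along an ergodic deterministic system. Ring connectivities are shown to be universal in \cite{LFT24}, with linear neurons, nonlinear readouts, and input weights adapted to the target. Large random reservoirs have also been described by recurrent kernels \cite{HS12,Dong20}.

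The difficulty with a given matrix is that a signal reaches a neuron along routes of many different lengths and that part of the output of each neuron returns to it. Different time lags are therefore mixed. The nilpotent design of \cite{GO21} avoids this, and weak coupling would make it a small perturbation. At a fixed gain it is an effect of order one, even in the limit of infinitely many neurons when, for instance, the matrix is symmetric.

{\it The main theorem shows that sparse reservoirs of any gain, and diffuse reservoirs of any gain smaller than one, are universal with Gaussian input weights and biases as soon as they have long paths. This condition is also necessary, provided in the diffuse case that the diagonal is negligible.} The gain is measured here by the operator norm. The result is qualitative and gives no approximation rates.

The diffuse case contains the main idea. We show that the functionals that the neurons can produce form an invariant subspace of the operator that describes the response of the network to one neuron. This operator is a quotient of two accretive operators, so the subspace is also invariant under its inverse, and the inverse undoes the mixing of lags. The other tools are known: the duality argument of \cite{Cybenko}, the reaction term of \cite{TAP} (see \cite{DLS23,WZF24} for its rigorous use with structured matrices), the normal approximation bound of \cite{Chatterjee}, and the obstruction to the density of ridge functions in \cite{LP93}.

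\section{The result}

Let $K_M$ be the set of sequences $z=(z_t)_{t\le0}$ in $\R^d$ with $\|z_t\|\le M$, which is compact in the product topology. A causal, time-invariant filter $U:K_M\to(\R^m)^{\mathbb Z_-}$ has the fading memory property when its functional $H_U(z)=U(z)_0$ is continuous. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. We consider the networks
\begin{equation}\label{esn}
\begin{cases}
x_t=\sigma(Ax_{t-1}+Cz_t+\zeta),\\
y_t=Wx_t,
\end{cases}
\end{equation}
where $x_t\in\R^N$ and $\sigma=\tanh$ acts componentwise. The matrix $A=A_N$ belongs to a deterministic sequence, indexed by an infinite set of sizes $N$, with $\|A_N\|\le\rho$ for a constant $\rho>0$ called the {\it gain}. The entries of $C$ and $\zeta$ are independent centered Gaussian variables. They have one variance for $C$ and one for $\zeta$, both positive and independent of $N$. We write $\theta_i=(c_i,\zeta_i)\in\R^{d+1}$ for the parameters of neuron $i$, $\nu$ for their law, and $\theta=(\theta_1,\dots,\theta_N)$.

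The system \eqref{esn} has a solution for every input. When $\rho<1$ it has the echo state and the fading memory properties for all $C$, $\zeta$, and $W$ \cite{Jaeger01,GrO18}.

We say that $(A_N)$ is {\it universal} if for all $d,m,M$, every fading memory filter $U$, and every $\epsilon>0$ there is an $R$ with the following property. With probability tending to one as $N\to\infty$, there exists $W$ with $\|W\|\le R/\sqrt N$ such that, for every $z\in K_M$, every solution of \eqref{esn} satisfies
\[
\sup_{t\le0}\|U(z)_t-y_t\|\le\epsilon .
\]
For $\rho<1$ this is the uniform approximation of filters used in \cite{GO21}. By working componentwise and shifting time, it suffices to consider $m=1$ and $t=0$.

Three properties of the sequence $(A_N)$ appear in the statement.
\begin{itemize}
\item It has {\it long paths} if $\liminf_N\ell_K(A_N)>0$ for every $K\ge1$, where
\[
\ell_K(A)=\frac1N\sum_{i_0,\dots,i_K\ \mathrm{distinct}}A_{i_0i_1}^2A_{i_1i_2}^2\cdots A_{i_{K-1}i_K}^2 .
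\]
\item It is {\it sparse} if all non-zero entries have modulus at least some fixed $\delta>0$. Each row and each column then has at most $\Delta=\lceil\rho^2/\delta^2\rceil$ non-zero entries.
\item It is {\it diffuse} if, for every $s\ge0$,
\begin{equation}\label{diffuse}
\lim_{N\to\infty}\ \sup_{D_1,\dots,D_s}\ \frac1N\sum_{i\ne j}(A_ND_1A_N\cdots D_sA_N)_{ij}^4=0,
\end{equation}
where the supremum is over diagonal matrices of norm at most one.
\end{itemize}
Condition \eqref{diffuse} says that a typical neuron has little influence on any other single neuron. It does not restrict the influence of a neuron on itself.

\begin{theorem}[Universality of prescribed reservoirs]\label{main}
\
\begin{enumerate}
\item[{\rm(i)}] A sparse sequence of any gain $\rho$ is universal if and only if it has long paths.
\item[{\rm(ii)}] A diffuse sequence of any gain $\rho<1$ is universal if it has long paths. If in addition $\frac1N\sum_i(A_N)_{ii}^2\to0$, then it is universal only if it has long paths.
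\end{enumerate}
\end{theorem}

The two parts are proved in Sections \ref{sec:sparse} and \ref{sec:diffuse}. For $\rho\ge1$, part (i) controls the output of every solution but does not assert the echo state property. Matrices outside the two classes, such as the normalized Sylvester--Hadamard matrices, are not covered.

We first check the hypotheses in examples. Let $P$ be the matrix with $P_{ij}=A_{ij}^2$ for $i\ne j$ and $P_{ii}=0$, and put $p^{(K)}=P^K\mathbf 1$. If $\|A\|\le1$, the row and column sums of $P$ are at most one. The walks with $i_k=i_l$, $k<l$, then have total weight at most $\tr P^{l-k}\le\|P\|_\HS^2$. Hence
\begin{equation}\label{walks}
0\le\frac1N\sum_ip_i^{(K)}-\ell_K(A)\le\frac{K^2}{N}\sum_{i\ne j}A_{ij}^4 .
\end{equation}
A diffuse sequence with $\rho<1$ therefore has long paths if, for some fixed $\kappa>0$, all the row sums of $P$ are at least $\kappa$. When $P$ is symmetric it is enough that their average is at least $\kappa$, since Jensen's inequality gives $\mathbf 1^\top P^K\mathbf 1\ge\mathbf 1^\top P^{2K}\mathbf 1\ge\kappa^{2K}N$.

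\begin{proposition}\label{ensembles}
Let $A_N$ be random matrices with $\limsup_N\|A_N\|<1$ almost surely. Assume that $SA_NS$ has the law of $A_N$ for every diagonal sign matrix $S$ of determinant one. Assume also that
\[
\mathbb P(|f(A_N)-\E f(A_N)|\ge t)\le2e^{-t^2/\eta_N^2}
\]
for all $t>0$ and all $f$ that are $1$-Lipschitz for $\|\cdot\|_\HS$, where $\eta_N^2\log N\to0$. Then $(A_N)$ is almost surely diffuse.
\end{proposition}

\begin{proof}
Replace $A_N$ by its Hilbert--Schmidt projection $A$ on the convex set $\{\|A\|\le1\}$. This preserves the last two assumptions and almost surely changes finitely many terms. Fix $t\in(0,1)$ and $D_1,\dots,D_s$, and put $X=AD_1\cdots D_sA$ and $\Phi=\frac1N\sum_{i\neq j}X_{ij}^4$. The matrix $X$ is an $(s+1)$-Lipschitz function of $A$, and $\E X_{ij}=0$ for $i\ne j$ and $N\ge3$ by sign invariance. Thus
\[
\E\Phi\le t^2+2N\exp\big(-t^2/((s+1)\eta_N)^2\big)=t^2+o(1).
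\]
On $\{\|X\|\le1\}$, $\Phi$ is a $4/\sqrt N$-Lipschitz function of $X$. It therefore exceeds its mean by $t$ with probability at most $2\exp(-Nt^2/(4(s+1)\eta_N)^2)$. Moreover, moving all the entries of $D_1,\dots,D_s$ by at most $t$ changes $\Phi$ by at most $4st$. A union bound over a grid with at most $(3/t)^{sN}$ points and the Borel--Cantelli lemma give \eqref{diffuse}.
\end{proof}

\begin{corollary}
The following sequences are universal, almost surely in the random cases. Here $O$ is Haar distributed on $SO(N)$, and all random matrices are independent of $\theta$.
\begin{enumerate}
\item[{\rm(a)}] Every sparse sequence whose graphs are strongly connected, such as rings and lattices with any fixed non-zero weight.
\item[{\rm(b)}] The matrices $\rho O$, for every $0<\rho<1$.
\item[{\rm(c)}] The symmetric matrices $O\Lambda_NO^\top$, where $\Lambda_N$ is deterministic and diagonal, $\|\Lambda_N\|\le\rho<1$, and the empirical variance of its eigenvalues is bounded away from zero.
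\item[{\rm(d)}] Matrices with centered Gaussian or uniform entries that are independent, or independent up to symmetry or antisymmetry, provided that the largest variance is $o(1/\log N)$, the off-diagonal variances in each row add up to at least a fixed $\kappa>0$, and $\limsup_N\|A_N\|<1$ almost surely.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) the degrees are bounded, so for large $N$ every neuron starts a self-avoiding path of length $K$, and $\ell_K\ge\delta^{2K}$. In the other cases Proposition \ref{ensembles} applies, by the concentration inequalities for Gaussian measures, for their Lipschitz images, and for $SO(N)$ \cite{Ledoux}. The same inequalities show that the diagonal entries and the off-diagonal row norms are uniformly close to their means. The row sums of $P$ are thus eventually bounded below in (b) and (d). In (c) their average is the variance of the eigenvalues plus $o(1)$.
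\end{proof}

For entries of equal variance $g^2/N$, the norm condition in (d) amounts to $g<1/2$.

\section{The proof for sparse reservoirs}\label{sec:sparse}

A {\it geodesic} of length $K$ is a sequence $i_0,\dots,i_K$ with all $A_{i_{k-1}i_k}\ne0$ that is shortest among such sequences with the same endpoints. We then call $i_K$ an {\it ancestor} of $i_0$ at distance $K$. A neuron has at most $n_K=\sum_{k<K}\Delta^k$ ancestors at distance smaller than $K$, itself included.

\paragraph{Sufficiency.}
Fix a continuous $H:K_M\to\R$ and $\epsilon>0$. By the Stone--Weierstrass theorem there is a $K\ge1$ such that $H$ is within $\epsilon/4$ of the span of the functionals $\exp(2\sum_{k=0}^Ka_k\cdot z_{-k})$, $a_k\in\R^d$.

\smallskip\noindent{\it Step 1: many separated geodesics.}
A neuron that starts a self-avoiding path of length $n_K$ has more than $n_K$ ancestors, and hence starts a geodesic of length $K$. Each starting neuron contributes at most $\rho^{2n_K}$ to $N\ell_{n_K}$, so the proportion of such neurons is bounded below for large $N$. The {\it neighborhood} of a geodesic consists of its neurons and of all $j$ with $A_{i_kj}\ne0$ for some $k$. As the degrees are bounded, a greedy choice gives at least $\kappa N$ geodesics with disjoint neighborhoods, for some $\kappa>0$. Their matrices $(A_{i_ki_l})_{k,l}$ lie in the compact set
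\[
\mathcal K=\{B:\ \|B\|\le\rho,\ \ |B_{k,k+1}|\ge\delta\text{ for }k<K,\ \ B_{kl}=0\text{ for }l>k+1\}.
\]

\noindent{\it Step 2: an isolated geodesic.}
Put $f(s)=2s/(1+s)$, so that $1+\sigma(u)=f(e^{2u})$. For $B\in\mathcal K$, $a=(a_0,\dots,a_K)$, and $\alpha\in\R^{K+1}$, consider
\begin{equation}\label{chain}
q_{t,k}=f\big(\alpha_k\exp(2a_k\cdot z_t+2(Bq_{t-1})_k)\big),\qquad k=0,\dots,K .
\end{equation}
For small $\alpha$ the right side is a contraction of $[-2,2]^{K+1}$ with constant $1/2$. The unique solution defines a functional $Y_{a,\alpha}(z)=q_{0,0}$, which depends smoothly on $\alpha$ as an element of $C(K_M)$.

If $\alpha_0=\dots=\alpha_k=0$, the components $0,\dots,k$ of $q$ vanish. At such a point
\[
\partial q_{t,k}/\partial\alpha_k=2\exp(2a_k\cdot z_t+2B_{k,k+1}q_{t-1,k+1}),
\]
where the last term in the exponent is absent for $k=K$. Applying this for $k=0,\dots,K$ in turn gives
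\[
\frac{\partial^{K+1}Y_{a,\alpha}}{\partial\alpha_0\cdots\partial\alpha_K}\Big|_{\alpha=0}
=2\cdot4^K\prod_{k<K}B_{k,k+1}\ \exp\Big(2\sum_{k=0}^Ka_k\cdot z_{-k}\Big).
\]
This derivative lies in the closed span of the $Y_{a,\alpha}$ with small positive $\alpha_k$. Consequently there are finitely many such functionals $Y^l=Y_{a^l,\alpha^l}$, $l=1,\dots,L$, and numbers $\beta_l$ with $\|H-\sum_l\beta_lY^l\|_\infty\le\epsilon/2$.

\smallskip\noindent{\it Step 3: isolation by the biases.}
Let $r>0$ and take a geodesic whose matrix is within $r$ of $B$. For $l\ge1$, say that it has {\it type $l$} if
\[
\|c_{i_k}-a_k^l\|\le r,\qquad\Big|\zeta_{i_k}-\tfrac12\log\alpha_k^l-\sum_jA_{i_kj}\Big|\le r\qquad(k=0,\dots,K),
\]
and the other neurons $j$ in its neighborhood satisfy $\|c_j\|\le1$ and $\zeta_j\le-1/r$. Say that it has {\it type $0$} if $\|c_{i_0}\|\le1$ and $\zeta_{i_0}\le-1/r$, and put $Y^0=0$.

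The recurrent input to any neuron is bounded by $\Delta\rho$. Hence the neurons with $\|c_j\|\le1$ and $\zeta_j\le-1/r$ have states that tend uniformly to $-1$ as $r\to0$. For type $l\ge1$ and any solution of \eqref{esn}, the variables $1+x_{t,i_k}$ thus satisfy \eqref{chain} up to an error that tends to zero with $r$. By contraction we can fix $r=r(B)$ so that every solution satisfies
\[
|1+x_{0,i_0}-Y^l(z)|\le\frac{\epsilon}{4(1+\sum_{l'}|\beta_{l'}|)}
\]
on every geodesic of type $l\in\{0,\dots,L\}$.

Finitely many of the balls of center $B$ and radius $r(B)$ cover $\mathcal K$. For each large $N$, one of them contains the matrices of a fixed proportion of the geodesics of Step 1. Each of these geodesics has type $l$ with a probability that is bounded below, independently of the other geodesics. With probability tending to one, each type therefore occurs at least $\kappa'N$ times, for some $\kappa'>0$. Let $\bar x^l$ be the average of $x_{0,i_0}$ over the geodesics of type $l$. The readout $\sum_{l\ge1}\beta_l(\bar x^l-\bar x^0)$ has norm $O(N^{-1/2})$ and is within $\epsilon$ of $H(z)$.

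\paragraph{Necessity.}
Suppose that $\ell_K\to0$ along a subsequence. All but $o(N)$ neurons then start no self-avoiding path of length $K$, and so have at most $n_K$ ancestors. Take $d=n_K+1$ and inputs that vanish for $t\le-d$. Use the solution that for $t\le-d$ equals a chosen fixed point of $x\mapsto\sigma(Ax+\zeta)$.

If $i$ is one of those neurons, $x_{0,i}$ is a smooth function of $C'z_0,\dots,C'z_{-d+1}$, where $C'$ consists of the rows of $C$ indexed by the ancestors of $i$. Its mixed derivative in these $d$ inputs is a $d$-linear form on $\R^d$ that vanishes when any argument lies in $\ker C'\ne\{0\}$. The antisymmetrization of this form is zero. In other words, $\Omega x_{0,i}=0$, where $\Omega=\det(\partial/\partial z_{-k,l})_{0\le k<d,\,1\le l\le d}$.

Let $\varphi\ne0$ be a smooth function of $(z_0,\dots,z_{-d+1})$ with compact support in the product of the open balls of radius $M$. The function $H=\Omega\varphi$ is not zero, as its Fourier transform shows. Integration by parts gives $\int Hx_{0,i}\,dz=0$ for all but $o(N)$ neurons. Thus $\int H\,Wx_0\,dz\to0$ uniformly over $\|W\|\le R/\sqrt N$, whereas $\int H^2dz>0$. The filter with functional $H$ cannot be approximated arbitrarily well, which proves Theorem \ref{main}(i).\quad$\blacksquare$

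\section{The proof for diffuse reservoirs}\label{sec:diffuse}

In this section $\rho<1$ and the sequence is diffuse. The symbol $\lesssim$ hides constants that do not depend on $N$, $z$, $\theta$, or the neuron. The gradient $\nabla$ is taken with respect to $\theta$.

\paragraph{Preliminaries.}
Let $(\tau z)_t=z_{t-1}$ and $Tf=f\circ\tau$. The state at time zero is a functional $x:K_M\to[-1,1]^N$ that satisfies
\[
x=\sigma(u),\qquad u=Cz_0+\zeta+ATx .
\]
Put $D=\diag\sigma'(u)$, and recall that $0\le\sigma'\le1$ and $|\sigma''|\le1$.

We use series $\mathcal X=\sum_{s\ge0}\mathcal X_sT^s$ whose coefficients are $N\times N$ matrices that depend on $z$ and $\theta$. They are multiplied with the rule $TX=(X\circ\tau)T$ and act by $(\mathcal Xf)(z)=\sum_s\mathcal X_s(z)f(\tau^sz)$. A series is {\it regular} if $\|\mathcal X_s\|\lesssim(1+s)^k\rho^s$ for some fixed $k$, uniformly in $s$. Sums, products, and diagonal parts of regular series are regular, and so is
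\[
\cR=(1-DAT)^{-1}=\sum_{s\ge0}(DAT)^s .
\]
By contraction,
\begin{equation}\label{modulus}
\|x(z)-x(z')\|\le\|C\|\sum_{s\ge0}\rho^s\|z_{-s}-z'_{-s}\|,\qquad\text{where }\E\|C\|^2\lesssim N .
\end{equation}
The state is an odd and smooth function of $\theta$. Its derivatives in directions $a,a'$ are
\begin{equation}\label{deriv}
\partial_ax=\cR D\,\partial_a(Cz_0+\zeta),\qquad
\partial_a\partial_{a'}x=\cR\big(\sigma''(u)\odot\partial_au\odot\partial_{a'}u\big),
\end{equation}
where $\odot$ is the componentwise product. This product has norm one as a map from the Hilbert space $\R^N\otimes\R^N$ to $\R^N$, so $\nabla^2x(z)$ is a uniformly bounded operator of rank at most $N$. Thus
\begin{equation}\label{bounds}
\|\nabla x(z)\|+\|\nabla u(z)\|\lesssim1,\qquad\|\nabla^2x(z)\|_\HS^2\lesssim N .
\end{equation}

We need three facts on Gaussian measures. The first is the Poincar\'e inequality. Given a set $G\subset\R^{d+1}$ with $\nu(G)>0$, a superscript $[j]$ indicates that $\theta_j$ has been replaced by an independent draw from $\nu$ conditioned on $G$. For $f(\theta)$ with values in a Hilbert space,
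\begin{equation}\label{resample}
\E\|f^{[j]}\|^2\le\nu(G)^{-1}\E\|f\|^2,\qquad
\E\|f-f^{[j]}\|^2\lesssim\nu(G)^{-1}\E\|\nabla_{\theta_j}f\|_\HS^2 .
\end{equation}
The second follows from the Hermite expansion and the inequality $n\le k+n(n-1)/k$:
\begin{equation}\label{interp}
\E\|\nabla f\|_\HS^2\lesssim k\,\E\|f\|^2+k^{-1}\E\|\nabla^2f\|_\HS^2\qquad\text{uniformly in }k=1,2,\dots
\end{equation}
The third is the Gaussian case of \cite[Theorem 2.2]{Chatterjee}. Let $Y$ be a real $C^2$ function of a standard Gaussian vector, with $\E Y^4<\infty$ and variance $v>0$, and let $Z$ be normal with the same mean and variance. Then
\begin{equation}\label{second}
d_{\rm TV}(Y,Z)\le2\sqrt5\,v^{-1}(\E\|\nabla Y\|^4)^{1/4}(\E\|\nabla^2Y\|^4)^{1/4},
\end{equation}
where the Hessian is measured in operator norm.

\paragraph{Duality and necessity.}
A finite signed measure $\mu$ on $K_M$ is {\it invisible} if $\frac1N\E\|\int x\,d\mu\|^2\to0$ along some subsequence.

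\begin{lemma}\label{duality}
The sequence is universal if and only if, for all $d$ and $M$, the only invisible measure is zero.
\end{lemma}

\begin{proof}
Let $k_N(z,z')=\frac1Nx(z)\cdot x(z')$ and $k_N(\mu)=\iint k_N\,d\mu\,d\mu$. If a readout of norm at most $R/\sqrt N$ approximates $H$ within $\epsilon$, then $|\int Hd\mu|\le\epsilon\|\mu\|+Rk_N(\mu)^{1/2}$. Universality thus forces invisible measures to vanish.

Conversely, $k_N(z,z')$ has variance $O(1/N)$ by \eqref{bounds} and the Poincar\'e inequality. By \eqref{modulus}, the kernels $\bar k_N=\E k_N$ are equicontinuous and $\|k_N-\bar k_N\|_\infty\to0$ in probability. Suppose that universality fails for $H$ and $\epsilon$. For each integer $R$ there are then an $N_R\ge R$ and an outcome for which $\|k_{N_R}-\bar k_{N_R}\|_\infty\le1/R$ and no admissible readout exists. The Hahn--Banach theorem gives a measure $\mu_R$ of norm one with
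\[
\int Hd\mu_R\ge\epsilon+R\,k_{N_R}(\mu_R)^{1/2}.
\]
Hence $\bar k_{N_R}(\mu_R)\to0$. Along a subsequence, $\bar k_{N_R}$ converges uniformly and $\mu_R$ converges weakly to some $\mu$. This measure is invisible and $\int Hd\mu\ge\epsilon$.
\end{proof}

We can now prove the second assertion of Theorem \ref{main}(ii). Since $x$ is odd in $\theta$, it is centered, and the Poincar\'e inequality gives $\E\|Bx(z)\|^2\lesssim\|B\|_\HS^2$ for every deterministic matrix $B$. Suppose that $\ell_K\to0$ along a subsequence. By \eqref{walks}, $\frac1N\sum_ip_i^{(K)}\le\eta^{K+1}$ for some positive $\eta=\eta_N\to0$.

Put $I_k=\{i:p_i^{(k)}<\eta^k\}$. Then $I_0=\emptyset$, $|I_K|\ge(1-\eta)N$, and $\sum_{j\notin I_{k-1}}P_{ij}\le\eta$ for $i\in I_k$. As the diagonal is negligible, the block of $A$ with rows in $I_k$ and columns outside $I_{k-1}$ has squared Hilbert--Schmidt norm $o(N)$. Its contribution to $u$ has mean square norm $o(N)$. By induction on $k\le K$, we get $\frac1N\E\sum_{i\in I_k}|x_i(z)-x_i(z')|^2\to0$ whenever $z$ and $z'$ share their $k$ most recent entries. For $k=K$ and $z\ne z'$, the measure $\delta_z-\delta_{z'}$ is invisible, so the sequence is not universal.

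\paragraph{The response to one neuron.}
We turn to sufficiency. A regular series is {\it negligible} if
\[
[\mathcal X]:=\sum_{s\ge0}\sup_z\Big(\frac1N\E\sum_{i,j}\mathcal X_{s,ij}(z)^4\Big)^{1/4}\longrightarrow0 .
\]
By dominated convergence it is enough that each term tends to zero. Negligibility is preserved by sums and by multiplication, on either side, by regular diagonal series. Condition \eqref{diffuse} implies that the off-diagonal part of $AT\cR$ is negligible.

Let $e_j$ be the $j$th basis vector, and let $D^{(j)}$ be $D$ with its $j$th entry set to zero. Define the series $\cC$ column by column:
\[
\cC e_j=(1-D^{(j)}AT)^{-1}e_j .
\]
Thus $g=\cC e_jf$ solves $g_j=f$ and $g_i=D_{ii}(ATg)_i$ for $i\ne j$. It is the linear response of the network when the output of neuron $j$ is forced to change by $f$. Write
\[
AT\cC=\cS+\cN,
\]
where $\cS$ is diagonal and $\cN$ has zero diagonal. The series $\cS$ is the reaction of the network on each neuron. It is regular, because $|\cS_{s,jj}|\le\rho^s$. The definition of $\cC$ gives $\cC=1+D\cN$ and $(1-DAT)\cC=1-D\cS$. If $\cR^{\rm d}$ denotes the diagonal part of $\cR$, then
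\begin{equation}\label{clamp}
\cC=\cR(1-D\cS),\qquad\cR^{\rm d}(1-D\cS)=1,\qquad\cC\cR^{\rm d}=\cR .
\end{equation}
The second identity is the diagonal part of the first. The third follows because a series with constant term $1$ has a two-sided inverse. In particular, $\cC$ is regular. The series $\cN$ is the off-diagonal part of $AT\cR$ times $1-D\cS$, so it is negligible.

\begin{lemma}\label{response}
{\rm(a)} For every $G$,
\[
\sup_z\frac1N\E\sum_j\big\|\big(x-x^{[j]}-\cC e_j(x_j-x_j^{[j]})\big)(z)\big\|^2\to0 .
\]
{\rm(b)} There are random variables $\omega_j(z)$ with $\sup_z\frac1N\E\sum_j\omega_j(z)^2\to0$ such that, in every direction $a$,
\[
\sum_s\|\partial_a\cC_s(z)e_j\|\lesssim\omega_j(z)\|a\| .
\]
\end{lemma}

\begin{proof}
(a) Put $f=x_j-x_j^{[j]}$ and $\tilde x=x-\cC e_jf$. Then $|f|\le2$ and $\tilde x_j=x_j^{[j]}$. For $i\ne j$, Taylor's formula gives
\[
\sigma\big(c_i\cdot z_0+\zeta_i+(AT\tilde x)_i\big)=\sigma(u_i-\cN_{ij}f)=\tilde x_i+r_{ij},\qquad|r_{ij}|\le2\Big(\sum_s|\cN_{s,ij}|\Big)^2 .
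\]
By contraction, $\|\tilde x(z)-x^{[j]}(z)\|\le\sum_s\rho^s(\sum_{i\ne j}r_{ij}(\tau^sz)^2)^{1/2}$. Minkowski's inequality bounds the expression in (a) by a multiple of $[\cN]^4$.

(b) Differentiation gives $\partial_a\cC e_j=(1-D^{(j)}AT)^{-1}(\partial_aD)\cN e_j$, and $\|\partial_aD\|_\HS\lesssim\|a\|$ by \eqref{bounds}. Take $\omega_j(z)=\sum_{s,s'}\rho^s\max_i|\cN_{s',ij}(\tau^sz)|$, which satisfies $\frac1N\E\sum_j\omega_j(z)^4\lesssim[\cN]^4$.
\end{proof}

Let $\bar\cS=\E\cS$, with diagonal entries $\bar\cS_i$. Define the deterministic regular series $\cB$ and the {\it cavity field} $\xi$ by
\[
\cB=AT-\bar\cS,\qquad\xi=\cB x .
\]
For every value of $\theta$ we have the exact identity
\begin{equation}\label{local}
x_i=\sigma(c_i\cdot z_0+\zeta_i+\xi_i+\bar\cS_ix_i).
\end{equation}
Each $\xi_i(z)$ is an odd and uniformly Lipschitz function of $\theta$. It is therefore centered and, by Gaussian concentration, $\E e^{k|\xi_i(z)|}\lesssim1$ for each $k$. Put $\Gamma_i(z,z')=\E\xi_i(z)\xi_i(z')$ and
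\[
w_i(z)=\exp\big(2\Gamma_i(z,z)-2(\bar\cS_i1)(z)\big).
\]
There is a constant $b\ge1$ such that $1/b\le w_i(z)\le b$ for all $N$, $i$, and $z$.

\begin{lemma}\label{cavity}
For every $G$, and uniformly in $z,z'$,
\begin{gather}
\frac1N\sum_i\E|\xi_i(z)-\xi_i^{[i]}(z)|^2\to0,\label{indep}\\
\frac1N\sum_i\Big|\E e^{2\xi_i(z)+2\xi_i(z')}-e^{2\Gamma_i(z,z)+2\Gamma_i(z',z')+4\Gamma_i(z,z')}\Big|^2\to0 .\label{gauss}
\end{gather}
\end{lemma}

\begin{proof}
We have $\cS_{s,jj}(z)=e_j^\top A\,\cC_{s-1}(\tau z)e_j$ for $s\ge1$. By Lemma \ref{response}(b) and the Poincar\'e inequality, $\cS-\bar\cS$ is negligible. Hence so are
\[
\cB\cC=(\cS-\bar\cS)+(1-\bar\cS D)\cN\qquad\text{and}\qquad\cB\cR=\cB\cC\cR^{\rm d}.
\]
Put $\chi_i(z)=\sum_s\max_k|(\cB\cR)_{s,ik}(z)|$, so that $\sup_z\frac1N\E\sum_i\chi_i(z)^4\to0$. Applying $\cB$ to \eqref{deriv} and using \eqref{bounds}, we find
\[
\|\nabla_{\theta_i}\xi_i(z)\|+\|\nabla^2\xi_i(z)\|\lesssim\chi_i(z).
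\]
Together with \eqref{resample}, this proves \eqref{indep}.

Let $Y=2\xi_i(z)+2\xi_i(z')$, let $v$ be its variance, and let $Z$ be centered normal with variance $v$. Both variables have bounded exponential moments. The Cauchy--Schwarz inequality thus gives $|\E e^Y-\E e^Z|^2\lesssim\min\{v,d_{\rm TV}(Y,Z)\}$. By \eqref{second}, this is at most a multiple of $(\E\chi_i(z)^4+\E\chi_i(z')^4)^{1/8}$, and \eqref{gauss} follows.
\end{proof}

\paragraph{Absence of cancellations.}
Assume from now on that $\mu$ is an invisible measure of norm one, and restrict $N$ to the corresponding subsequence. Choose $\lambda>1$ with $\lambda\rho<1$, and set
\[
\pi=(1-\lambda^{-2})\sum_{s\ge0}\lambda^{-2s}\tau^s_*|\mu|,\qquad\cH=L^2(\pi).
\]
The measure $\mu$ has a bounded density with respect to the probability $\pi$. Since $\tau_*\pi\le\lambda^2\pi$, we have $\|T\|\le\lambda$ on $\cH$. Regular series are therefore uniformly bounded operators on $\cH^N$, and $\|DAT\|<1$.

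An {\it array} is a sequence of random $N\times N$ matrices $F$ with entries in $\cH$ such that
\[
\|F\|_*^2:=\limsup_N\frac1N\E\sum_{i,j}\|F_{ij}\|_\cH^2<\infty .
\]
Operators on $\cH^N$ act on its columns. An array is {\it bounded} if its norm as an operator $\R^N\to\cH^N$ is bounded by a deterministic constant. For $f\in\cH^N$, we write $\hat f$ for the diagonal array with entries $f_i$, and $\|f\|_*=\|\hat f\|_*$.

For $y\in\{x,\xi\}$, let $\Sigma_i^y=\E[y_i\otimes y_i]$ be the covariance operator of $y_i$ on $\cH$. Let $Q^y_{\varepsilon,i}$ be its spectral projection for the interval $[0,\varepsilon]$, and put $Q_\varepsilon^y=\bigoplus_iQ^y_{\varepsilon,i}$. Define
\[
\cV^y=\Big\{F:\ \lim_{\varepsilon\to0}\|Q_\varepsilon^yF\|_*=0\Big\}.
\]
This linear space is closed for the seminorm $\|\cdot\|_*$. Informally, $F\in\cV^y$ if the entries in row $i$ can be approximated by linear combinations of realizations of $y_i$.

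\begin{lemma}\label{nocancel}
If $F\in\cV^x$ is bounded, then $\cB F\in\cV^\xi$.
\end{lemma}

\begin{proof}
In the first four steps $(y,\cY)$ is either $(x,1)$ or $(\xi,\cB)$, so that $y=\cY x$ with $\cY$ deterministic. We write $Q_\varepsilon=Q_\varepsilon^y$.

\smallskip\noindent{\it Step 1: $\hat y\in\cV^y$.}
Let $\eta>0$. By \eqref{modulus} there is a partition $E_1,\dots,E_n$ of $K_M$, independent of $N$, whose conditional expectation $\Pi$ on $\cH$ satisfies $\|x-\Pi x\|_*\le\eta$. The vector $(\cY\Pi x)_i$ lies in a deterministic subspace of dimension at most $2n$, namely $\Pi\cH$ or $T\Pi\cH+\bar\cS_i\Pi\cH$. The eigenvalues of $\Sigma_i^y$ after the $2n$ largest thus add up to at most $\E\|y_i-(\cY\Pi x)_i\|^2$. Since $\E\|Q_{\varepsilon,i}y_i\|^2$ is the sum of the eigenvalues in $[0,\varepsilon]$, we get $\|Q_\varepsilon\hat y\|_*^2\lesssim n\varepsilon+\eta^2$. Let $\varepsilon\to0$ and then $\eta\to0$.

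\smallskip\noindent{\it Step 2: $\cY\cC\hat x\in\cV^y$.}
Apply \eqref{interp} to $f=Q_\varepsilon y$. Using \eqref{bounds} and Step 1, and then letting $k\to\infty$, we obtain
\[
\lim_{\varepsilon\to0}\limsup_N\frac1N\E\|\nabla Q_\varepsilon y\|_\HS^2=0 .
\]
By \eqref{resample}, the array with columns $\cY(x-x^{[j]})$ belongs to $\cV^y$ for every $G$. By Lemma \ref{response}(a), so does $\cY\cC\diag(x_j-x_j^{[j]})$.

Take $G=\{\|c\|\le1,\ \pm\zeta\ge\beta\}$. By contraction $\|x(z)-x^{[j]}(z)\|\le2/(1-\rho)$, so the recurrent inputs $(ATx^{[j]})_j$ are bounded in mean square over $j$, uniformly in $\beta$. Hence $\|\diag(x_j^{[j]}\mp1)\|_*\to0$ as $\beta\to\infty$. Both arrays $\cY\cC\diag(x_j\mp1)$ thus belong to $\cV^y$, and so does their average.

\smallskip\noindent{\it Step 3: $\cY\cC\hat x'\in\cV^y$ if $x'$ is a copy of $x$ that is independent of $\theta$.}
Write $\Pi x_j=\sum_lx_{j,l}1_{E_l}$, with $|x_{j,l}|\le1$. For fixed $\varepsilon$,
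\[
\|Q_\varepsilon\cY\cC e_j\Pi x_j\|^2=\sum_{l,l'}x_{j,l}\,x_{j,l'}\,k_{j,l,l'},\qquad
k_{j,l,l'}=\langle Q_\varepsilon\cY\cC e_j1_{E_l},\,Q_\varepsilon\cY\cC e_j1_{E_{l'}}\rangle .
\]
Lemma \ref{response}(b) gives $\|\nabla k_{j,l,l'}\|\lesssim\|\omega_j\|_\cH$, so $\frac1N\sum_j\operatorname{Var}k_{j,l,l'}\to0$. In expectation, replacing $x_j$ by $x_j'$ amounts to replacing $k_{j,l,l'}$ by its mean, which changes the average over $j$ by $o(1)$. Letting $\eta\to0$, we conclude that $\|Q_\varepsilon\cY\cC\hat x'\|_*=\|Q_\varepsilon\cY\cC\hat x\|_*$.

\smallskip\noindent{\it Step 4: $\cY\cC F\in\cV^y$ for every bounded $F\in\cV^x$.}
Take $x'$ independent of $(\theta,F)$, and let $\E'$ be the expectation over $x'$. For $\gamma>0$ put
\[
g_i=(\Sigma_i^x)^{-1}(1-Q^x_{\gamma,i})x_i',\qquad J_{ij}=\langle g_i,F_{ij}\rangle,
\]
where the inverse is taken on the range of $1-Q^x_{\gamma,i}$. Then $\|g_i\|\le1/\gamma$. Since $(Ja)_i=\langle g_i,(Fa)_i\rangle$ for $a\in\R^N$, the real matrix $J$ has norm $\|J\|\lesssim1/\gamma$. By the definition of the covariance, $(1-Q_\gamma^x)F=\E'[\hat x'J]$. Hence
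\[
\|Q_\varepsilon\cY\cC F\|_*\lesssim\|Q_\gamma^xF\|_*+\gamma^{-1}\|Q_\varepsilon\cY\cC\hat x'\|_* .
\]
Let $\varepsilon\to0$ and then $\gamma\to0$.

\smallskip\noindent{\it Step 5: inversion of $\cC$.}
For $f\in\cH^N$ and $g=\cR f$ we have
\[
2\langle f,\cR f\rangle-\|f\|^2=\|g\|^2-\|DATg\|^2\ge0 .
\]
Applying this to each $e_jf_j$ and adding gives $\langle f,\cR^{\rm d}f\rangle\ge\|f\|^2/2$ as well. Thus $\cR^{\rm d}$ and $\cR+t\cR^{\rm d}$, $t\ge0$, have inverses of norm at most $2$. By \eqref{clamp},
\[
(\cC+t)^{-1}=\cR^{\rm d}(\cR+t\cR^{\rm d})^{-1}.
\]
There is hence a constant $L$ that bounds $\|\cC\|$ and $\|(\cC+t)^{-1}\|$ for all $t\ge0$, $N$, and $\theta$.

We now move the pole as in the proof of Runge's theorem. For $t=2L$, the Neumann series expresses $(\cC+t)^{-1}$ as a limit of polynomials in $\cC$. The expansion
\[
(\cC+t-h)^{-1}=\sum_{n\ge0}h^n(\cC+t)^{-n-1},\qquad0\le h\le\min\{t,1/(2L)\},
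\]
transfers this property from $t$ to $t-h$. After finitely many steps we reach $t=0$. So $\cC^{-1}$ is a limit in operator norm, uniformly in $N$ and $\theta$, of fixed polynomials in $\cC$.

By Step 4 with $\cY=1$, polynomials in $\cC$ preserve the bounded arrays in $\cV^x$. Therefore $\cC^{-1}F$ is a bounded array in $\cV^x$. Step 4 with $\cY=\cB$ gives $\cB F=\cB\cC(\cC^{-1}F)\in\cV^\xi$.
\end{proof}

Let $\cF^y$ be the space of sequences of deterministic families $f=(f_i)_{i\le N}$ of Borel functions on $K_M$, bounded uniformly in $N$, $i$, and $z$, such that $\hat f\in\cV^y$. It is closed under uniform limits and under multiplication of the $f_i$ by uniformly bounded scalars. The off-diagonal entries of $\cB\hat f$ are $A_{ij}Tf_j$, and convexity gives
\[
\Big\|Q^\xi_{\varepsilon,i}\sum_jP_{ij}Tf_j\Big\|^2\le\sum_{j\ne i}\|Q^\xi_{\varepsilon,i}A_{ij}Tf_j\|^2 .
\]
Lemma \ref{nocancel} thus yields
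\begin{equation}\label{delay}
f\in\cF^x\ \Longrightarrow\ PTf\in\cF^\xi .
\end{equation}
This exact delay by one time step plays the role of the approximate identity layers in \cite{GO21}.

\paragraph{Products.}
Products of families are taken neuron by neuron.

\begin{lemma}\label{products}
If $a\in\R^d$, $n\ge0$, and $f^1,\dots,f^n\in\cF^\xi$, then $g=w\,e^{a\cdot z_0}f^1\cdots f^n$ belongs to $\cF^x$.
\end{lemma}

\begin{proof}
Suppose not. Along a further subsequence there are then $\varepsilon_N\to0$ such that the vectors $v_i=Q^x_{\varepsilon_N,i}g_i$ satisfy $\liminf\frac1N\sum_i\langle v_i,g_i\rangle>0$. They also satisfy $\|v_i\|\lesssim1$ and $\E\langle v_i,x_i\rangle^2\lesssim\varepsilon_N$. Call a random family $f$ {\it null} if $\frac1N\sum_i\E\langle v_i,f_i\rangle^2\to0$. Null families form a linear space that is closed for $\|\cdot\|_*$ and contains $x$. We show that $g$ is null, which is a contradiction.

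For $\beta\ge1$, let $G$ be the ball of center $(a/2,-\beta)$ and radius $1/\beta$. Denote the resampled parameters by $(c_i^*,\zeta_i^*)$ and put $x_i^*=x_i^{[i]}$. The family $x^*$ is null by \eqref{resample}. By \eqref{local} and \eqref{indep}, $\|x^*-\sigma(q-\beta)\|_*=0$, where
\[
q_i=c_i^*\cdot z_0+(\zeta_i^*+\beta)+\xi_i+\bar\cS_ix_i^* .
\]
The difference $q_i-\xi_i$ is bounded uniformly in $\beta$. Since $|1+\sigma(t)-2e^{2t}|\le2e^{4t}$, we obtain, with constants independent of $\beta$,
\[
\|1+x^*\|_*\lesssim e^{-2\beta},\qquad\big\|\tfrac12e^{2\beta}(1+x^*)-e^{2q}\big\|_*\lesssim e^{-2\beta}.
\]
Let $\beta\to\infty$. The first estimate shows that the constant family $1$ is null. It also shows that the uniformly bounded difference between $q$ and $a\cdot z_0/2+\xi-\bar\cS1$ tends to zero for $\|\cdot\|_*$. The second estimate and the exponential moments of $\xi$ then show that $\exp(a\cdot z_0+2\xi-2\bar\cS1)$ is null.

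Put $h_i=v_iw_ie^{a\cdot z_0}$. By \eqref{gauss}, the last statement implies that
\[
\frac1N\sum_i\iint h_i(z)h_i(z')e^{4\Gamma_i(z,z')}\,d\pi(z)\,d\pi(z')\to0 .
\]
Regard $\xi_i(z)$ as a vector in $L^2(\mathbb P)$, and let $m_{i,k}(h)=\|\int h_i(z)\,\xi_i(z)^{\otimes k}d\pi(z)\|$. The double integral equals $\sum_k4^km_{i,k}(h)^2/k!$. Hence
\begin{equation}\label{moments}
\frac1N\sum_im_{i,k}(h)^2\to0\qquad\text{for every }k\ge0 .
\end{equation}

For families with $\|h_i\|\lesssim1$, property \eqref{moments} passes from $h$ to $fh$ whenever $f\in\cF^\xi$. Indeed, $(1-Q^\xi_{\varepsilon,i})f_i=\E[Z_i\xi_i]$, where $Z_i=\langle\xi_i,(\Sigma_i^\xi)^{-1}(1-Q^\xi_{\varepsilon,i})f_i\rangle$ satisfies $\E Z_i^2\le\|f_i\|^2/\varepsilon$. Therefore, for each $k$,
\[
m_{i,k}(fh)\lesssim\|Q^\xi_{\varepsilon,i}f_i\|+\varepsilon^{-1/2}m_{i,k+1}(h),
\]
and it suffices to let $N\to\infty$ and then $\varepsilon\to0$. Thus \eqref{moments} holds for $f^1\cdots f^nh$. Its case $k=0$ says that $g$ is null.
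\end{proof}

\paragraph{End of the proof of Theorem \ref{main}(ii).}
We show by induction on $K$ that
\begin{equation}\label{claim}
p^{(K)}wF\in\cF^x\qquad\text{for every }F(z)=\exp\Big(\sum_{k=0}^Ka_k\cdot z_{-k}\Big).
\end{equation}
The case $K=0$ is Lemma \ref{products} with $n=0$. Assume \eqref{claim} for $K$, and put $f=PT(p^{(K)}w)$. By \eqref{delay}, both $f$ and $f\,TF$ belong to $\cF^\xi$. Moreover,
\[
p_i^{(K+1)}/b\le f_i\le b .
\]
The polynomial $1-(1-t/b)^n$ is divisible by $t$, so Lemma \ref{products} gives
\[
p^{(K+1)}w\,e^{a\cdot z_0}\,(TF)\,\big(1-(1-f/b)^n\big)\in\cF^x\qquad\text{for all }a\in\R^d,\ n\ge1 .
\]
As $p_i^{(K+1)}(1-f_i/b)^n\le b^2/n$, the limit $n\to\infty$ is uniform and proves \eqref{claim} for $K+1$.

Let $v=d\mu/d\pi$. Invisibility means that $\frac1N\sum_i\langle v,\Sigma_i^xv\rangle\to0$. For $g\in\cF^x$ we have
\[
|\langle v,g_i\rangle|\lesssim\|Q^x_{\varepsilon,i}g_i\|+\varepsilon^{-1/2}\langle v,\Sigma_i^xv\rangle^{1/2},
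\]
and hence $\frac1N\sum_i\int g_i\,d\mu\to0$. By the Stone--Weierstrass theorem, there are a $K\ge1$ and a linear combination $F$ of the exponentials in \eqref{claim} that is within $1/(2b^2)$ of $d\mu/d|\mu|$ in $L^1(|\mu|)$. The bounds on $w_i$ give $\int w_iF\,d\mu\ge1/(2b)$ for all $i$ and $N$. By \eqref{walks} and \eqref{claim},
\[
\frac{\ell_K(A_N)}{2b}\le\frac1N\sum_ip_i^{(K)}\int w_iF\,d\mu\longrightarrow0 .
\]
A diffuse sequence with long paths thus has no non-zero invisible measure, and it is universal by Lemma \ref{duality}.\quad$\blacksquare$

\end{document}
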